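\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\DCSG}{\texttt{DC-SG}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bfseries\Large A Short Convergence Proof for the Distance-Certified Subgradient Method under H\"older Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the distance-certified subgradient method (\DCSG) of Weraarchakul and Zheng for Lipschitz convex optimization under H\"older growth of order $p$. They proved that its certificate for the squared distance to the solution set decays as $O(k^{-1/(p-1)})$ when $p>1$ and geometrically when $p=1$. Their proof first solves the minimax problem defining the stepsize, which has four regimes. We obtain the same bounds, with the same constants and hypotheses, without solving that problem. One trial stepsize and Bernoulli's inequality give a contraction estimate for all $p\geq1$, and the rates follow by induction. The estimate also gives the refined rates under shrinking subgradients, and it shows that the initial delay in the original bound can be dropped when $p\geq2$.
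\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R\cup\{+\infty\}$ be closed and convex, and let $C\subseteq\operatorname{dom}f$ be a closed convex set. The problem of interest is
\begin{equation}\label{eq:problem}
    \min_{x\in C} f(x),
\end{equation}
with nonempty solution set $X^\star$ and finite optimal value $f^\star$. Our standing assumption is $(p,c)$-H\"older growth: for some $p\geq1$ and $c>0$,
\begin{equation}\label{eq:growth}
    f(x)-f^\star\geq c\,\dist(x,X^\star)^p,\qquad \forall x\in C.
\end{equation}
Sharp growth ($p=1$) and quadratic growth ($p=2$) are the most familiar instances.

Several stepsize rules exploit \eqref{eq:growth} to speed up the subgradient method. The Polyak stepsize \cite{Polyak} does so using $f^\star$. Decaying schedules \cite{Goffin,JM,Wang} and restarts \cite{YL} use the growth parameters and a Lipschitz constant instead. Wang \cite{Wang} proved matching lower bounds for the Polyak stepsize and, under a regularity condition, for a decaying schedule.

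Recently, Weraarchakul and Zheng \cite{WZ} introduced \DCSG, which needs neither $f^\star$ nor a Lipschitz constant. It carries a certificate $E_k\geq\dist(x_k,X^\star)^2$ and takes the step that makes a worst-case bound on the next squared distance smallest. Their main result is an explicit bound on $E_k$ for Lipschitz objectives, which yields
\[
    \dist(x_k,X^\star)=O\bigl(k^{-\frac{1}{2(p-1)}}\bigr)
\]
for $p>1$ and linear convergence for $p=1$ \cite[Theorems~1 and~2]{WZ}. Their proof, the only one we know of, computes the minimax stepsize and its value in four regimes and then merges the answers into one recursion.

In this paper, we prove both theorems without computing the stepsize. Since the propagated certificate is a minimum over stepsizes, any trial stepsize bounds it from above. We tune the trial stepsize to the bound being proved, and keep it small enough that a single tangent-line inequality controls the inner maximum for every $p\geq1$. The resulting estimate (Lemma~\ref{lem:trial}) has no case distinctions, and each rate comes from a choice of its two parameters. The ingredients are elementary and have precedents in the analyses of predetermined stepsizes by Johnstone and Moulin \cite{JM} and Wang \cite{Wang}; Section~\ref{sec:comparison} gives the details.

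Section~\ref{sec:prelim} recalls the method and checks that its certificates are valid. Section~\ref{sec:trial} proves the contraction estimate. Section~\ref{sec:rates} deduces the rates and compares the argument with earlier ones, and Section~\ref{sec:conclusion} concludes. The proofs invoke no result from the cited papers.

\section{Preliminaries}\label{sec:prelim}

Write $P_C$ for the Euclidean projection onto $C$. For an iterate $x_k$ with selected subgradient $g_k\in\partial f(x_k)$, put $e_k:=\dist(x_k,X^\star)^2$, $h_k:=\|g_k\|$, and
\begin{equation}\label{eq:Phi}
    \Phi_k(\alpha,E):=\max_{0\leq e\leq E}\bigl\{e-2\alpha c\,e^{p/2}+\alpha^2h_k^2\bigr\}.
\end{equation}
Algorithm~\ref{alg:dcsg} is the method of \cite[Algorithm~2]{WZ}.

\begin{algorithm}[ht]
\caption{\DCSG{} \cite{WZ}}\label{alg:dcsg}
\begin{algorithmic}[1]
    \Require $x_0\in C$, a bound $U_0\geq e_0$, and the parameters $p,c$ in \eqref{eq:growth}.
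    \For{$k=0,1,2,\ldots$}
        \State Query $g_k\in\partial f(x_k)$.
        \State Let $E_k=\min\{U_k,(h_k/c)^{2/(p-1)}\}$ if $p>1$, and $E_k=U_k$ if $p=1$.
        \State Pick $\alpha_k\in\argmin_{\alpha\geq0}\Phi_k(\alpha,E_k)$ and let $U_{k+1}=\Phi_k(\alpha_k,E_k)$.
        \State Let $x_{k+1}=P_C(x_k-\alpha_kg_k)$.
    \EndFor
\end{algorithmic}
\end{algorithm}

A minimizer $\alpha_k$ exists because $\Phi_k(\cdot,E_k)$ is continuous and nonnegative, is coercive if $h_k>0$, and vanishes for large $\alpha$ if $h_k=0$ (in which case $E_k=0$ or $p=1$). Also, $E_{k+1}\leq\Phi_k(0,E_k)=E_k$, so all certificates vanish if $E_0=0$. We therefore assume $E_0>0$.

The following observation from \cite{WZ} turns bounds on $E_k$ into bounds on the last iterate. Its proof is the usual squared-distance recursion.

\begin{lemma}[Validity of the certificates]\label{lem:valid}
For all $k\geq0$, we have $e_k\leq E_k$.
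\end{lemma}

\begin{proof}
Suppose that $e_k\leq U_k$, as is true for $k=0$, and let $x^\star$ be the point of $X^\star$ nearest to $x_k$. Growth and convexity give
\[
    c\,e_k^{p/2}\leq f(x_k)-f^\star\leq\langle g_k,x_k-x^\star\rangle\leq h_ke_k^{1/2}.
\]
If $p>1$, this forces $e_k\leq(h_k/c)^{2/(p-1)}$. Hence $e_k\leq E_k$ for every $p\geq1$. As $P_C$ is nonexpansive,
\[
    e_{k+1}\leq\|x_k-\alpha_kg_k-x^\star\|^2
    \leq e_k-2\alpha_kc\,e_k^{p/2}+\alpha_k^2h_k^2\leq U_{k+1},
\]
which completes the induction.
\end{proof}

\section{A contraction estimate from one trial stepsize}\label{sec:trial}

Under a Lipschitz assumption, the decay of the certificates rests on one property of the method:
\begin{equation}\label{eq:greedy}
    E_{k+1}\leq U_{k+1}\leq\Phi_k(\alpha,E_k),\qquad\forall\alpha\geq0.
\end{equation}
Suppose we know that $E_k\leq B$ and wish to lower this bound by $B/T$. We choose $\alpha$ so that, at $e=B$, the negative term in \eqref{eq:Phi} equals $-2B/T$. Half of this gain then pays for $\alpha^2h_k^2$. The next lemma shows that no smaller value of $e$ is worse, provided that $T$ is at least
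\[
    q:=\max\{2,p\}.
\]

\begin{lemma}[Trial-stepsize contraction]\label{lem:trial}
Let $B>0$ and $T\geq q$. If $E_k\leq B$ and $h_k^2\leq c^2TB^{p-1}$, then
\[
    E_{k+1}\leq\Bigl(1-\frac1T\Bigr)B.
\]
\end{lemma}

\begin{proof}
Take $\alpha=B^{1-p/2}/(cT)$, so that $\alpha^2h_k^2\leq B/T$. Write any $e\in[0,E_k]$ as $e=tB$ with $t\in[0,1]$. Bernoulli's inequality with exponent $q/2\geq1$ gives
\begin{equation}\label{eq:bernoulli}
    2t^{p/2}\geq2t^{q/2}\geq2-q(1-t)\geq2-T(1-t).
\end{equation}
Therefore
\[
    e-2\alpha c\,e^{p/2}+\alpha^2h_k^2
    \leq\frac BT\bigl(Tt-2t^{p/2}+1\bigr)\leq\frac BT\,(T-1).
\]
Maximize over $e$ and apply \eqref{eq:greedy}.
\end{proof}

The trial stepsize appears only in the analysis. It may thus depend on a Lipschitz constant that the method does not know.

\section{Convergence rates}\label{sec:rates}

We now choose $B$ and $T$ to obtain the guarantees of \cite{WZ}, and then relate the argument to earlier work.

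\subsection{Rates for globally $L$-Lipschitz objectives}\label{sec:lipschitz}

In this subsection $f$ is globally $L$-Lipschitz, so that $h_k\leq L$. With $\kappa:=L/c$ and $r:=p-1$, Lemma~\ref{lem:trial} gives, for every $B>0$,
\begin{equation}\label{eq:rule}
    E_k\leq B,\quad T\geq q,\quad TB^r\geq\kappa^2
    \qquad\Longrightarrow\qquad
    E_{k+1}\leq\Bigl(1-\frac1T\Bigr)B.
\end{equation}
The next two statements are Theorems~1 and~2 of \cite{WZ}.

\begin{theorem}[Sublinear rate for $p>1$]\label{thm:sublinear}
Assume that the convex function $f$ is globally $L$-Lipschitz and satisfies \eqref{eq:growth} with $r=p-1>0$. Let $E_{\mathrm{th}}:=(\kappa^2/q)^{1/r}$.
\begin{subequations}
\begin{itemize}
\item When $E_0\leq E_{\mathrm{th}}$, the certificates of \DCSG{} obey
\begin{equation}\label{eq:local}
    E_k\leq\Bigl(E_0^{-r}+\frac{rk}{\kappa^2}\Bigr)^{-1/r},\qquad\forall k\geq0.
\end{equation}
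\item When $E_0>E_{\mathrm{th}}$, they obey $E_{K_0}\leq E_{\mathrm{th}}$ for $K_0:=\bigl\lceil\frac{\log(E_0/E_{\mathrm{th}})}{\log(q/(q-1))}\bigr\rceil$, and
\begin{equation}\label{eq:global}
    E_k\leq\Bigl(\frac{q+r(k-K_0)}{\kappa^2}\Bigr)^{-1/r},\qquad\forall k\geq K_0.
\end{equation}
\end{itemize}
\end{subequations}
\end{theorem}

\begin{proof}
For $T\geq q$, apply \eqref{eq:rule} with $B^r=\kappa^2/T$. Since $(1-1/T)^r\leq\exp(-r/T)\leq T/(T+r)$, we get
\begin{equation}\label{eq:shift}
    E_k^r\leq\frac{\kappa^2}{T}\qquad\Longrightarrow\qquad E_{k+1}^r\leq\frac{\kappa^2}{T+r}.
\end{equation}
If $E_0\leq E_{\mathrm{th}}$, iterate \eqref{eq:shift} from $k=0$ and $T=\kappa^2/E_0^r\geq q$ to obtain \eqref{eq:local}.

If $E_0>E_{\mathrm{th}}$, let $B_k:=(1-1/q)^kE_0$, so that $K_0$ is the first index with $B_k\leq E_{\mathrm{th}}$. For $k<K_0$ we have $qB_k^r>\kappa^2$, and \eqref{eq:rule} with $T=q$ carries $E_k\leq B_k$ to $E_{k+1}\leq B_{k+1}$. Hence $E_{K_0}\leq B_{K_0}\leq E_{\mathrm{th}}$. Now iterate \eqref{eq:shift} from $k=K_0$ and $T=q$ to obtain \eqref{eq:global}.
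\end{proof}

\begin{theorem}[Linear rate for $p=1$]\label{thm:linear}
Assume that the convex function $f$ is globally $L$-Lipschitz and satisfies \eqref{eq:growth} with $p=1$. With $\delta:=\min\{1/2,1/\kappa^2\}$, the certificates of \DCSG{} obey
\begin{equation}\label{eq:linear}
    E_k\leq(1-\delta)^kE_0,\qquad\forall k\geq0.
\end{equation}
\end{theorem}

\begin{proof}
Here $r=0$. Induct on $k$, using \eqref{eq:rule} with $B=(1-\delta)^kE_0$ and $T=\max\{q,\kappa^2\}=1/\delta$.
\end{proof}

Solving these bounds for $k$ and using Lemma~\ref{lem:valid} gives the iteration counts of \cite{WZ}. For $0<\epsilon<E_0$, the bounds \eqref{eq:local}, \eqref{eq:global} (with $\epsilon<E_{\mathrm{th}}$), and \eqref{eq:linear} guarantee $\dist(x_k,X^\star)^2\leq E_k\leq\epsilon$ once $k$ reaches, respectively,
\[
    \Bigl\lceil\frac{\kappa^2(\epsilon^{-r}-E_0^{-r})}{r}\Bigr\rceil,\qquad
    K_0+\Bigl\lceil\frac{\kappa^2\epsilon^{-r}-q}{r}\Bigr\rceil,\qquad
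    \Bigl\lceil\frac{\log(E_0/\epsilon)}{\log(1/(1-\delta))}\Bigr\rceil.
\]

\begin{remark}[No initial delay when $p\geq2$]
If $T=p\geq2$, then \eqref{eq:bernoulli} holds for all $t\geq0$, so Lemma~\ref{lem:trial} does not need the hypothesis $E_k\leq B$. Taking $B=E_{\mathrm{th}}$ gives $E_1^r\leq(1-1/p)^r\kappa^2/p\leq\kappa^2/(p+r)$, whatever the value of $U_0$. By \eqref{eq:shift},
\[
    E_k\leq\Bigl(\frac{p+(p-1)k}{\kappa^2}\Bigr)^{-\frac1{p-1}},\qquad\forall k\geq1.
\]
This is \eqref{eq:global} with $K_0$ replaced by $0$. \hfill$\square$
\end{remark}

\subsection{Rates for shrinking subgradients}

The faster rates of \cite[Corollary~2]{WZ} replace the Lipschitz assumption by
\begin{equation}\label{eq:shrinking}
    h_k\leq L\,\dist(x_k,X^\star)^s,\qquad\forall k\geq0,
\end{equation}
where $L>0$ and $0\leq s\leq p-1$. In our argument this only changes the value of $r$.

\begin{corollary}[Refined rates]\label{cor:shrinking}
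Assume that the convex function $f$ satisfies \eqref{eq:growth} and that \eqref{eq:shrinking} holds. Keep $\kappa=L/c$ and $q=\max\{2,p\}$, and redefine $r:=p-1-s$.
\begin{itemize}
\item If $r>0$, the conclusions of Theorem~\ref{thm:sublinear} hold with this $r$. In particular, $E_k=O(k^{-1/(p-1-s)})$.
\item If $r=0$, then \eqref{eq:linear} holds with $\delta=\min\{1/q,1/\kappa^2\}$.
\end{itemize}
\end{corollary}

\begin{proof}
If $E_k\leq B$ and $TB^r\geq\kappa^2$, then \eqref{eq:shrinking} and Lemma~\ref{lem:valid} give $h_k^2\leq L^2B^s\leq c^2TB^{p-1}$. By Lemma~\ref{lem:trial}, the implication \eqref{eq:rule} holds with the new $r$. The proofs of Theorems~\ref{thm:sublinear} and~\ref{thm:linear} use nothing else.
\end{proof}

\subsection{Comparison with earlier analyses}\label{sec:comparison}

The method, Lemma~\ref{lem:valid}, and the rates in Theorems~\ref{thm:sublinear} and~\ref{thm:linear} and Corollary~\ref{cor:shrinking} are due to Weraarchakul and Zheng \cite{WZ}. Their analysis separates $p\leq2$ from $p>2$, according to the curvature of the inner problem in \eqref{eq:Phi}. In each range it evaluates the inner maximum, finds a breakpoint in $\alpha$, minimizes on both sides of it, and determines which side is active \cite[Propositions~2 and~3]{WZ}. The four values are then bounded and combined \cite[Lemma~4]{WZ}. The single chain of inequalities \eqref{eq:bernoulli} replaces all of these steps. Indeed, for $E_k>0$, their combined recursion is the instance $B=E_k$, $T=\max\{q,\kappa^2E_k^{-r}\}$ of \eqref{eq:rule}. Allowing any $B\geq E_k$ also shortens the induction, since a certificate that vanishes or crosses $E_{\mathrm{th}}$ early needs no separate treatment. Their closed-form stepsizes remain the natural way to implement the method, and we do not rederive them.

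The closest precedent for Lemma~\ref{lem:trial} is Wang's analysis of the predetermined method \texttt{DecayGD} \cite[Theorem~1]{Wang}, which also propagates an upper bound by induction. When $T=\kappa^2B^{1-p}$, our trial stepsize is the \texttt{DecayGD} stepsize $cB^{p/2}/L^2$; for $p=1$ it is a geometric stepsize of the kind studied by Goffin \cite{Goffin}. In our notation, Wang's theorem for \texttt{DecayGD} assumes $\kappa^2B^{1-p}\geq2p^2$, and \cite[Remark~2]{Wang} notes that any condition placing the worst case at the right endpoint would suffice. We verify this endpoint property for all $T\geq q$ and let $T$ exceed $\kappa^2B^{1-p}$. This is what covers every initial certificate and every $\kappa$ with the constants of \cite{WZ}.

The remaining devices are standard. Bounding an optimized step by a convenient one is how exact line search is usually analyzed \cite[Section~9.3]{BV}. Johnstone and Moulin \cite[proof of Theorem~1]{JM} apply tangent-line bounds to $e^{p/2}$ for constant stepsizes, treating $p\geq2$ and $p\leq2$ separately; here the inequality $t^{p/2}\geq t^{q/2}$ makes that split unnecessary. Finally, \eqref{eq:shift} is a form of the familiar reciprocal-power estimate for polynomial recursions, which is also used in \cite{WZ}.

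\section{Conclusion}\label{sec:conclusion}

We have derived the convergence guarantees of \DCSG{} from one trial stepsize, with no loss in the constants. The sublinear rate, the initial geometric phase, the linear rate under sharp growth, and the refined rates all follow from Lemma~\ref{lem:trial}. Because the argument needs no formula for the minimax stepsize, it may also be useful for growth functions other than powers, where such a formula need not exist.

\begin{thebibliography}{9}

\bibitem{Polyak}
B.~T. Polyak.
Minimization of unsmooth functionals.
\emph{USSR Computational Mathematics and Mathematical Physics}, 9(3):14--29, 1969.

\bibitem{Goffin}
J.-L. Goffin.
On convergence rates of subgradient optimization methods.
\emph{Mathematical Programming}, 13:329--347, 1977.

\bibitem{JM}
P.~R. Johnstone and P.~Moulin.
Faster subgradient methods for functions with H\"olderian growth.
\emph{Mathematical Programming}, 180:417--450, 2020. Numbering follows arXiv:1704.00196.

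\bibitem{Wang}
A.~L. Wang.
Optimal subgradient methods for Lipschitz convex optimization with error bounds.
arXiv:2512.13863, 2025.

\bibitem{YL}
T.~Yang and Q.~Lin.
RSG: Beating subgradient method without smoothness and strong convexity.
\emph{Journal of Machine Learning Research}, 19:1--33, 2018.

\bibitem{WZ}
K.~Weraarchakul and Y.~Zheng.
Distance-certified Polyak-type stepsizes for subgradient methods under H\"older growth.
arXiv:2611.19788, 2026.

\bibitem{BV}
S.~Boyd and L.~Vandenberghe.
\emph{Convex Optimization}.
Cambridge University Press, 2004.

\end{thebibliography}

\end{document}
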